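\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}

\title{\bfseries Limits of high-dimensional mean testing under unknown
dependence among the irrelevant variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das, Das and Dutta (2026) test equality of high-dimensional means under a
sparse logistic parameter, allowing heterogeneous sub-Weibull populations and
no global eigenvalue condition. Their optimality theorem concerns a Gaussian
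submodel with $O(p^{1/4})$ active variables. We ask how weak a signal any test
can detect when more variables are active. We assume marginal tail bounds and a
bounded sum of squared covariances for each of the $k$ active variables. The
dependence among the others is arbitrary and unknown. The signal is measured by
the mean difference or, if the active block is Gaussian with a common
well-conditioned covariance, by the logistic coefficients. For sub-Weibull
tails, $p$ polynomial in the sample size $n$, and $\sqrt p\le k\le cp$, we
determine the minimax separation up to constants. The classical rate fails
beyond $p=n^{2+o(1)}$, and the exponent has infinitely many phase transitions,
including those at $p\approx n^2,n^4,n^6,\dots$. For $k=p^\gamma$ with
$1/2<\gamma<1$, the separation is at least of order $n^{-\gamma}$ whenever
$\log p\le n/4$. It equals $n^{-\gamma+o(1)}$ when
$\log n\ll\log p=n^{o(1)}$. These exponents persist if every marginal
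distribution is exactly normal and the two populations share a covariance
matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

When two high-dimensional populations are compared, most of the recorded
variables usually have nothing to do with the difference between their means.
One would like to assume as little as possible about those variables. The
logistic Lasso test of \citet{DDD} is designed in this spirit. It works under
marginal sub-Weibull tails, lets the populations differ in shape, and requires
invertibility only on the active set of the population logistic parameter. The
authors compare it with a lower bound of order $\sqrt{\log p/n}$ on the
detectable size of the active coefficients. That bound is proved for Gaussian
populations whose common covariance matrix has bounded absolute row sums, and
for $O(p^{1/4})$ active variables.

Once the number $k$ of active variables exceeds $\sqrt p$, pooling should
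improve on $\sqrt{\log p/n}$. With independent variables it detects signals of
size $p^{1/4}/\sqrt{nk}$. We determine how much of this gain survives when the
irrelevant variables may be dependent in any way. A rare shock shared by many of
them can be absent from the sample, and they then appear to have means of order
$1/n$. Many such apparent means can imitate the low-order moments of a smaller
number of much larger true means. A test must use a higher moment, at a price in
variance. We show that this trade-off gives the exact rate in polynomial
dimension.

\subsection{Existing literature}

Sparse detection with independent Gaussian coordinates is well understood
\citep{Ingster97,Baraud,DJ,CCT}. \citet{HJ} and \citet{KG} treat structured
Gaussian correlation, and \citet{LCWY} treat heavy tails with independent
coordinates. In the two-sample problem, quadratic tests \citep{BS,CQ} reach
$p^{1/4}/\sqrt{nk}$ under global conditions on the covariance. The
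$\sqrt{\log p/n}$ bound in Theorem~2.3 of \citet{DDD} follows the argument of
\citet{CLX}.

Statistics of higher even degree are studied by \citet{HXWP} and \citet{ZWS}.
Under weak dependence, degree $d$ detects signals of order
$n^{-1/2}(\sqrt p/k)^{1/d}$, so degree two is best when $k>\sqrt p$. The
dimension $p\approx n^2$ is known to matter when estimated principal components
are removed from a quadratic statistic \citep{WX}. In the closest recent work,
\citet{Wang} finds the maximin power in Gaussian spiked models among tests based
on the residuals and one nonnegative quadratic form, and shows that negative
weights can recover the known-covariance power at low rank. Our lower bound
applies to all tests and changes the rate itself.

Hiding a mean in an unobserved rare event is the idea of \citet{Bahadur}.
Related recent results are the bias floor for mean testing under truncation of
\citet{WOG} and the lower bounds for simultaneous intervals under marginal
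moment conditions of \citet{Su}. Moment matching is a standard tool in
functional estimation and tolerant testing \citep{LNS,CL,KMWB}, and its
Chebyshev form appears in \citet{WY} and \citet{CV}. We combine the two devices
in a problem whose null hypothesis is exact equality of means. Our screening
step is in the spirit of iterative filtering in robust statistics
\citep{DKKLMS,CHLLN}, with variables removed in place of observations.

\subsection{Our contributions}

We assume a sub-Weibull or polynomial moment bound on each variable. Under the
alternative, each active variable has a bounded sum of squared covariances with
all the variables. The null hypothesis carries no dependence condition.

For $k\le cp$ and $\log p\le n/4$, Theorem~\ref{theo:lower} gives a lower bound
on the minimax separation $\rho^*$. Theorems~\ref{theo:size} and
\ref{theo:power} give a polynomial-time test that matches it within a factor of
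order $\log^2p$. For sub-Weibull tails, polynomial dimension and $k\ge\sqrt p$,
the two bounds agree up to constants. In particular, let $p=n^A$ and
$k=p^\gamma$ with $1/2<\gamma<1$, and let $D$ be the even integer with
$D\le A<D+2$. Then $\rho^*=n^{-\mathcal E(A,\gamma)+o(1)}$, where
\begin{equation}\label{eq:exponent}
\mathcal E(A,\gamma)=\gamma-\min\Big\{(1-\gamma)\frac{A-D}{D},\;
\Big(\gamma-\frac12\Big)\frac{D+2-A}{D+2}\Big\},
\end{equation}
and the first entry is omitted if $D=0$. This is the classical exponent for
$A\le2$ and is strictly smaller for every $A>2$. It never exceeds $\gamma$,
returns to $\gamma$ at every even $A$, and dips in between; see
Table~\ref{tab}. The same exponent holds when all marginal distributions are
exactly normal, so the loss is caused by the dependence. To our knowledge, these
rates and their phase transitions are new.

\begin{table}[ht]
\centering
\caption{The exponent of $1/n$ in the minimax separation for $p=n^A$ and
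$k=p^{3/4}$.}\label{tab}
\smallskip
\begin{tabular}{lccccccc}
\toprule
$A$ & $1$ & $2$ & $8/3$ & $4$ & $24/5$ & $6$ & $\to\infty$\\
\midrule
Independent Gaussian variables & $5/8$ & $3/4$ & $5/6$ & $1$ & $11/10$ & $5/4$ & $\infty$\\
Unknown dependence & $5/8$ & $3/4$ & $2/3$ & $3/4$ & $7/10$ & $3/4$ & $3/4$\\
\bottomrule
\end{tabular}
\end{table}

Three limitations should be noted. The factor $\log^2p$ is a power of $n$ in
exponential dimension, where we therefore do not identify the exponent. Our
covariance condition involves the active rows, and we prove no upper bound under
a condition on the active block alone. Finally, our test has large constants and
is intended as a theoretical benchmark.

\subsection{Organization of the paper}

Section~\ref{sec:alt} defines the alternatives and links them to logistic
regression. The test and its power occupy Sections~\ref{sec:test} and
\ref{sec:power}. Section~\ref{sec:opt} contains the lower bound and the minimax
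rates, and Section~\ref{sec:multi} treats several populations. Appendix~A
collects the lemmas and Appendix~B the remaining proofs.

\section{Two-sample mean testing}

We observe independent random samples $X_1,\dots,X_n$ from $F_1$ and
$Y_1,\dots,Y_n$ from $F_2$ on $\mathbb R^p$. The means are $\mu_1,\mu_2$ and the
covariance matrices are $\Sigma_1,\Sigma_2$. Put $\mu=\mu_2-\mu_1$ and
$\Sigma=\Sigma_1+\Sigma_2$; the symbols $\mu_j$ and $\Sigma_{jl}$, with letter
subscripts, denote entries of these. Throughout, $p\ge3$ and $\log p\le n/4$.

Let $\psi(x)=e^{x^\kappa}-1$ with $\kappa>0$ (sub-Weibull tails), or
$\psi(x)=x^q$ with $q\ge2$. Write
$\|W\|_\psi=\inf\{s>0:\E\psi(|W|/s)\le1\}$ and $b=\psi^{-1}$. Thus $b(x)$ is
$\log^{1/\kappa}(1+x)$ or $x^{1/q}$. We fix a known constant $M\ge M_0$, where
$M_0\ge2$ is sufficiently large in terms of $\psi$, and assume:
\begin{enumerate}
\item[(A.1)] $\|X_{1j}\|_\psi\le M$ and $\|Y_{1j}\|_\psi\le M$ for all $j$.
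\end{enumerate}
The null class $\mathcal H_0$ consists of all pairs $(F_1,F_2)$ satisfying (A.1)
and $\mu=0$. We also fix error probabilities $\alpha,\delta>0$ with
$\alpha+\delta<1$. The constants $c,C,C_0,\dots$ depend only on
$\psi,M,\alpha,\delta$.

\subsection{Alternatives and the logistic parameter}\label{sec:alt}

Let $z$ be a fair Bernoulli label, with $W\sim F_1$ if $z=0$ and $W\sim F_2$ if
$z=1$. Following \citet{DDD}, the population logistic parameter
$(\beta_0,\beta)$ is the solution of
\begin{equation}\label{eq:score}
\E\Big[\Big(z-\frac{e^{\beta_0+\beta^\top W}}{1+e^{\beta_0+\beta^\top W}}\Big)
\begin{pmatrix}1\\ W\end{pmatrix}\Big]=0 .
\end{equation}
The logistic model need not be correct. If $\Sigma$ is positive definite, the
logistic risk is strictly convex, so there is at most one solution. For a set
$S$ of $k$ variables and $\rho>0$, consider the following conditions.
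\begin{enumerate}
\item[(A.2)] $\sum_{l=1}^p\Sigma_{jl}^2\le M^2$ for every $j\in S$.
\item[(A.3)] $\sum_{j\in S}\mu_j^2\ge k\rho^2$.
\item[(A.4)] $\Sigma$ is positive definite, and \eqref{eq:score} has a solution
whose slope has support $S$ and satisfies $\min_{j\in S}|\beta_j|\ge\rho$. In
both populations the variables in $S$ are jointly Gaussian, with a common
covariance matrix $\Gamma_S\succeq M^{-1}I$.
\end{enumerate}
Let $\mathcal M(k,\rho)$ be the class of pairs satisfying (A.1), (A.2) and (A.3)
for some $S$ of size $k$. Define $\mathcal L(k,\rho)$ in the same way, with
(A.4) in place of (A.3). Condition (A.2) weakens the bound on absolute row sums
in Theorem~2.3 of \citet{DDD} and imposes it on the active rows only.

\begin{prop}\label{prop:logit}
(a) $\mathcal L(k,\rho)\subset\mathcal M(k,\rho/M)$.

(b) Suppose that $\Sigma$ is positive definite and that the subvector indexed by
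$S$ is $N(-\mu_S/2,I)$ under $F_1$ and $N(\mu_S/2,I)$ under $F_2$. Suppose also
that in each population the remaining subvector has mean zero and is independent
of it. Then $\beta_0=0$ and $\beta=\mu$.
\end{prop}

The minimax separation $\rho^*$ is the infimum of the $\rho>0$ for which some
test, possibly randomized, has size at most $\alpha$ on $\mathcal H_0$ and power
at least $1-\delta$ on the alternative class. Every statement about $\rho^*$ in
this section holds for both $\mathcal M(k,\rho)$ and $\mathcal L(k,\rho)$.

\subsection{Construction of the test by covariance screening}\label{sec:test}

Fix an even integer $d$ with $2\le d\le n/2$. For vectors and matrices alike,
$\|\cdot\|_d$ is the $\ell_d$ norm of the entries. The \emph{product statistic}
of $Z_1,\dots,Z_d\in\mathbb R^J$ is
\[
Q(Z_1,\dots,Z_d)=\sum_{l\in J}Z_{1l}Z_{2l}\cdots Z_{dl}.
\]
Applied to $d$ independent averages of the differences $\Delta_i=Y_i-X_i$, it is
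unbiased for $\|\mu_J\|_d^d$, and its null variance is proportional to
$\|\Sigma_{JJ}\|_d^d$. We therefore look for a set $J$ that retains most of the
signal and has small $\|\Sigma_{JJ}\|_d$. The covariances that matter may be far
too small to estimate one at a time. We estimate the norm of a whole row, again
by a product statistic. Each round of deletions reduces the noise in the next.

Put $\eta=\min(\alpha,\delta)/4$. Disjoint pairs of differences give independent
copies of $U=(\Delta_1-\Delta_2)/\sqrt2$, which has mean zero and covariance
$\Sigma$. Let $B=C_1b(n)$ be the truncation level of Lemma~\ref{lem:tail}, and
let $C_2=2^{17}(3+\lceil\log_2(1/\eta)\rceil)$. Define
\[
\sigma_0=64Mp^{1/d}+\frac{C_2d^3B^2p^{2/d}}{n},\qquad \sigma_i=2^i\sigma_0 .
\]
Let $i_*$ be the least integer $i\ge0$ with $\sigma_i\ge B^2p^{2/d}$. For
$1\le i\le i_*$, set
\[
t_i=\frac{\sigma_i}{4p^{1/d}},\qquad
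m_i=\Big\lceil\frac{2^{14}dB^2p^{2/d}}{\sigma_i}\Big\rceil,\qquad
R_i=2d+i+\lceil\log_2(1/\eta)\rceil .
\]
Start from $J_{i_*}=\{1,\dots,p\}$ and carry out the following round for
$i=i_*,\dots,1$.
\begin{enumerate}
\item Take $R_i$ fresh batches, each consisting of $d$ blocks of $m_i$ copies
of $U$.
\item For each $j\in J_i$ and each batch, compute the product statistic of the
$d$ block averages of the vector $U_j\I\{|U_j|\le B\}\,U_{J_i}$. The batch votes
against $j$ if the statistic exceeds $(t_i/4)^d$.
\item Form $J_{i-1}$ by deleting each $j$ that receives at least $R_i/2$ such
votes.
\end{enumerate}
By Lemma~\ref{lem:screen}, this uses at most $n/2$ differences. From the unused
ones form $d$ blocks of size $m=\lfloor n/(2d)\rfloor$. Let $Q_n$ be the product
statistic of their averages, restricted to $J_0$. The test is
\[
\Psi_d=\I\big\{Q_n>\eta^{-1/2}(\sigma_0/m)^{d/2}\big\}.
\]
It takes $O(np^2)$ operations and does not depend on $k$ or $\rho$.

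\begin{theorem}\label{theo:size}
For every even $d\in[2,n/2]$ and every pair in $\mathcal H_0$, we have
$\E\Psi_d\le\alpha$.
\end{theorem}

\subsection{Power analysis}\label{sec:power}

The power is governed by the two sequences
\begin{equation}\label{eq:uv}
u_d=\sqrt{\frac dn}\Big(\frac{\sqrt p}{k}\Big)^{1/d},\qquad
v_d=\frac dn\,b\Big(\frac nd\Big)\Big(\frac pk\Big)^{1/d}.
\end{equation}

\begin{theorem}\label{theo:power}
Let $1\le k\le p$ and let $d\in[2,n/2]$ be even. If
$\rho\ge Cd^2\max(u_d,v_d)$, then $\E\Psi_d\ge1-\delta$ for every pair in
$\mathcal M(k,\rho)\cup\mathcal L(k,\rho)$.
\end{theorem}

The term $u_d$ is the usual sampling error of a statistic of degree $d$. The
term $v_d$ comes from the dependence that screening cannot remove. For
$k>\sqrt p$ the first favors a small degree, while the factor $(p/k)^{1/d}$ in
the second favors a large one.

\subsection{Minimax separation distance and optimality}\label{sec:opt}

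Our main result says that no test escapes this trade-off. Define
\[
r=\min\big\{\max(u_d,v_d):\ d\text{ even},\ 2\le d\le n/2\big\}.
\]

\begin{theorem}\label{theo:lower}
There is a constant $c>0$ such that the following holds for $1\le k\le cp$.
\begin{enumerate}
\item[(a)] $\rho^*\ge cr$. This remains true if both hypotheses require
$\Sigma_1=\Sigma_2$ and, under the alternative, the active variables are
independent normal variables of unit variance, independent of all the others.
\item[(b)] Require in addition that every marginal distribution be normal with
unit variance. Then $\rho^*\ge cr^\circ$, where $r^\circ$ is obtained from $r$
by replacing the function $b$ with the constant $\{\log(np)\}^{-1/2}$.
\end{enumerate}
\end{theorem}

The idea is as follows. Let $\xi$ be Bernoulli with success probability $\tau$
of order $1/n$, and let the $Z_j$ be independent standard normal variables. Each
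variable $Z_j+\theta_j(1-\xi/\tau)$ has mean zero, and it obeys (A.1) if
$|\theta_j|$ is at most of order $b(n)/n$. When $\xi$ vanishes throughout the
sample, these variables look exactly like independent $N(\theta_j,1)$ variables.
We include them under both hypotheses. The two laws of $\theta_j$ are chosen so
that their difference cancels the first $D$ moments of the true signal, which is
possible if $\rho\le cv_D$. The higher moments are lost in the noise if
$\rho\le cu_d$ for all $d>D$. Using many independent shocks, only a few of which
are absent, lets $\tau$ grow with $D$ and produces the factor $d$ in $v_d$. In
polynomial dimension with sub-Weibull tails, all pairwise correlations in the
construction for part (a) are at most $n^{-1+o(1)}$.

\begin{theorem}\label{theo:rate}
Let $1\le k\le cp$.
\begin{enumerate}
\item[(a)] $cr\le\rho^*\le C(\log p)^2\,r$.
\item[(b)] Put $N=n/b(n)^2$. Suppose that $k\ge\sqrt p$ and
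$N^D\le p<N^{D+2}$ for an even integer $D$ with $0\le D\le n/2-2$. Then
$c\bar r\le\rho^*\le C(D+2)^3\,\bar r$, where
\[
\bar r=\min\Big\{\frac{b(n)}{n}\Big(\frac pk\Big)^{1/D},\;
\frac1{\sqrt n}\Big(\frac{\sqrt p}{k}\Big)^{1/(D+2)}\Big\}
\]
and the first entry is omitted if $D=0$. A single test attains the upper bound
for all such $k$.
\item[(c)] If $k=p^\gamma$ with $\gamma\ge1/2$, then
\[
\rho^*\ge c\Big[\frac1n\max\Big\{1,\frac{\log(p/k)}{\log n}\Big\}\Big]^{\gamma}.
\]
\item[(d)] Assume sub-Weibull tails, $n\to\infty$, and $k=p^{\gamma+o(1)}$ with
fixed $\gamma\in(1/2,1)$. If $p=n^{A+o(1)}$ with fixed $A>0$, then
$\rho^*=n^{-\mathcal E(A,\gamma)+o(1)}$, with $\mathcal E$ as in
\eqref{eq:exponent}. If $\log p/\log n\to\infty$ and $\log p=n^{o(1)}$, then
$\rho^*=n^{-\gamma+o(1)}$. Both conclusions also hold under the restrictions of
Theorem~\ref{theo:lower}(b).
\end{enumerate}
\end{theorem}

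The loss comes from not knowing the dependence. If $\Sigma$ were known, one
could take $J_0$ to be the set of rows satisfying the bound in (A.2). Then
$\|\Sigma_{J_0J_0}\|_2\le M\sqrt p$, and the proofs of
Theorems~\ref{theo:size} and \ref{theo:power}, with $d=2$ and
$\sigma_0=M\sqrt p$, would give the classical rate $p^{1/4}/\sqrt{nk}$ in every
dimension.

Heavier tails bring the transitions forward. With $q>2$ moments we have
$N=n^{1-2/q}$, so with four moments the first transition is at $p=n$. With only
two moments, $v_d^2\ge2\log(p/k)/n$ for every $d$. The lower bound of order
$\sqrt{\log p/n}$ then holds for all $k\le p^{1-\varepsilon}$, for any fixed
$\varepsilon>0$ and large $p$.

\section{An extension to the multi-sample case}\label{sec:multi}

Consider $K\ge2$ populations satisfying (A.1), with $n$ observations from each.
The null hypothesis is that all $K$ means agree. The alternative is that some
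pair of populations belongs to $\mathcal M(k,\rho)$. Let $\rho_K^*$ be the
corresponding minimax separation.

\begin{theorem}\label{theo:multi}
For fixed $K$, Theorem~\ref{theo:lower}(a) and Theorem~\ref{theo:rate} hold for
$\rho_K^*$, apart from their assertions about restricted classes. The constants
in the upper bounds may depend on $K$.
\end{theorem}

\section*{Appendix A: Preliminary lemmas}

We use the standard quasi-triangle inequality
$\|W+W'\|_\psi\le C(\|W\|_\psi+\|W'\|_\psi)$, in which $C$ depends only on
$\psi$.

\begin{lem}[Tails]\label{lem:tail}
There is $C_0\ge1$ such that $b(x)\le C_0\sqrt x$ and
$b(xy)\le C_0\sqrt x\,b(y)$ for all $x,y\ge1$. There is also $C_1$ such that,
under (A.1), $B=C_1b(n)$ satisfies
\[
\Sigma_{jj}\le B^2\quad\text{and}\quad
\E\big[U_j^2\I\{|U_j|>B\}\big]\le B^2/n\qquad\text{for all }j.
\]
\end{lem}

\begin{proof}
The bounds on $b$ are clear for $b(x)=x^{1/q}$. In the sub-Weibull case they
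follow from $\log(1+xy)\le(1+\log_2x)\log(1+y)$.

By (A.1), $\|U_j\|_\psi\le M'$ for a constant $M'$. Hence $\Sigma_{jj}\le C$,
while $b(n)\ge b(1)>0$. If $\psi(x)=x^q$ and $B\ge M'n^{1/q}$, the truncated
moment is at most $M'^qB^{2-q}\le B^2/n$. In the sub-Weibull case,
$B\ge2^{1/\kappa}M'b(n)$ gives $\Pp(|U_j|>B)\le2n^{-2}$. By the Cauchy--Schwarz
inequality the truncated moment is then at most $(2\E U_j^4)^{1/2}/n$, which is
at most $B^2/n$ for large $C_1$.
\end{proof}

\begin{lem}[Product statistics]\label{lem:prod}
Let $d\ge2$ be even.
\begin{enumerate}
\item[(a)] If $0\preceq\Gamma\preceq\Gamma'$, then
$\|\Gamma\|_d\le\|\Gamma'\|_d$.
\item[(b)] Let $Q$ be the product statistic of $d$ iid vectors with mean $\nu$
and covariance $\Gamma$. Then $\E Q=\|\nu\|_d^d$ and
$\E Q^2\le(\|\nu\|_d^2+\|\Gamma\|_d)^d$.
\item[(c)] If moreover $\nu\ne0$ and $\|\Gamma\|_d\le x\|\nu\|_d^2/d$ with
$x\le1$, then $\Pp(Q\le\|\nu\|_d^d/2)\le8x$.
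\end{enumerate}
\end{lem}

\begin{proof}
Write $\circ$ for the entrywise product. The Schur product theorem gives
\[
\Gamma'^{\circ d}-\Gamma^{\circ d}
=\sum_{s=0}^{d-1}(\Gamma'-\Gamma)\circ\Gamma^{\circ s}\circ
\Gamma'^{\circ(d-1-s)}\succeq0,
\]
and summing all entries proves (a). By independence, $\E Q=\sum_l\nu_l^d$ and
$\E Q^2=\|\nu\nu^\top+\Gamma\|_d^d$, so (b) follows from the triangle
inequality. Under the assumption of (c),
$\mathrm{Var}(Q)/(\E Q)^2\le e^x-1\le2x$, and Chebyshev's inequality applies.
\end{proof}

\begin{lem}[Screening]\label{lem:screen}
Assume (A.1). The screening rounds use at most $n/2$ differences. The event
\[
\mathcal G=\big\{\|\Sigma_{J_iJ_i}\|_d\le\sigma_i\text{ for all }0\le i\le i_*\big\}
\]
has probability at least $1-\eta$. If $\sum_l\Sigma_{jl}^2\le M^2$, then
$\Pp(\mathcal G\cap\{j\notin J_0\})\le\eta$.
\end{lem}

\begin{proof}
For $1\le i\le i_*$ we have $\sigma_i<2B^2p^{2/d}$, and hence
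$m_i\le2^{15}dB^2p^{2/d}/\sigma_i$. The number of differences used is therefore
\[
2d\sum_{i=1}^{i_*}R_im_i
\le\frac{2^{16}d^2B^2p^{2/d}}{\sigma_0}
\big(2d+2+\lceil\log_2(1/\eta)\rceil\big)\le\frac n2 .
\]
In particular $m_i\le n$.

At the start, $\|\Sigma\|_d\le B^2p^{2/d}\le\sigma_{i_*}$. Condition on the
rounds preceding round $i$, write $J=J_i$ and $t=t_i$, and suppose that
$\|\Sigma_{JJ}\|_d\le\sigma_i$. The choice of parameters gives
\begin{equation}\label{eq:par}
\frac{B^2\sigma_i}{m_i}\le\frac{t^2}{1024\,d},\qquad M\le\frac t{32}.
\end{equation}
Fix $j\in J$. Let $\nu$ and $\Gamma$ be the mean and covariance of a block
average of $U_j\I\{|U_j|\le B\}U_J$. Then $\Gamma\preceq B^2\Sigma_{JJ}/m_i$.
The bias $y=\Sigma_{Jj}-\nu=\E[U_j\I\{|U_j|>B\}U_J]$ satisfies
$yy^\top\preceq B^2\Sigma_{JJ}/n$, by the Cauchy--Schwarz inequality and
Lemma~\ref{lem:tail}. Lemma~\ref{lem:prod}(a) and \eqref{eq:par} now yield
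\[
\|\Gamma\|_d\le\frac{t^2}{1024\,d},\qquad
\|\nu-\Sigma_{Jj}\|_d\le\frac t{32}.
\]

Call $j$ \emph{heavy} if $\|\Sigma_{Jj}\|_d>t$. In that case
$\|\nu\|_d\ge t/2$, so $\|\nu\|_d^d/2\ge(t/4)^d$. By
Lemma~\ref{lem:prod}(c) with $x=1/256$, a batch fails to vote against $j$ with
probability at most $1/32$.

If instead $\sum_l\Sigma_{jl}^2\le M^2$, then $\|\Sigma_{Jj}\|_d\le M$ and
$\|\nu\|_d\le t/16$. Hence $\E Q^2\le(t^2/128)^d$, and a batch votes against $j$
with probability at most $8^{-d}$.

In either case, the probability that at least half of the batches err is at most
\[
2^{R_i}16^{-R_i/2}=2^{-R_i}\le\eta\,2^{-i}4^{-d}.
\]

Finally,
$\|\Sigma_{J_{i-1}J_{i-1}}\|_d^d\le\sum_{j\in J_{i-1}}\|\Sigma_{Jj}\|_d^d$. The
indices that are not heavy contribute at most $pt^d=(\sigma_i/4)^d$. The
contribution of the surviving heavy indices has expectation at most
$\eta2^{-i}(\sigma_i/4)^d$. By Markov's inequality, with conditional probability
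at least $1-\eta2^{-i}$ the total is at most
$2(\sigma_i/4)^d\le\sigma_{i-1}^d$. Summing the error probabilities over $i$
proves both assertions.
\end{proof}

Write $\|\omega\|$ for the total mass of $|\omega|$, and
$\bar\delta_x=(\delta_x+\delta_{-x})/2$.

\begin{lem}[Moment matching]\label{lem:cheb}
Let $0<a\le\rho$ and let $D\ge2$ be even. There is a finitely supported
symmetric signed measure $\omega$ on $[-a,a]$ that has the same moments of
orders $0,\dots,D$ as $\bar\delta_\rho$ and satisfies
$\|\omega\|\le(2\rho/a)^D$. If $a=\rho$, one may take $\|\omega\|=1$.
\end{lem}

\begin{proof}
This is classical. Let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the
nodes $x_i=a\cos(i\pi/D)$, and set $\omega=\sum_i\ell_i(\rho)\bar\delta_{x_i}$.
Interpolation gives the moments. Since $\rho\ge a$, we have
$(-1)^i\ell_i(\rho)\ge0$. The Chebyshev polynomial $T_D$ satisfies
$T_D(x_i/a)=(-1)^i$, so $\|\omega\|\le\sum_i|\ell_i(\rho)|=T_D(\rho/a)$. Lastly,
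$T_D(1)=1$ and $T_D(x)\le(2x)^D$ for $x\ge1$.
\end{proof}

Let $\phi_\theta$ be the density of $N(\theta\mathbf 1,I_{2n})$. The next two
computations are also standard; compare \citet{CL} and \citet{Baraud}.

\begin{lem}[Gaussian mixtures]\label{lem:chi}
(a) For a finitely supported signed measure $\lambda$,
\[
\int\frac{\big(\int\phi_\theta\,d\lambda(\theta)\big)^2}{\phi_0}
=\sum_{j\ge0}\frac{(2n)^j}{j!}\Big(\int\theta^j\,d\lambda\Big)^2 .
\]
(b) In a $2n\times p'$ standard Gaussian matrix, choose $s$ columns uniformly at
random and shift each by $\pm\rho\mathbf 1$, with independent fair signs. The
$\chi^2$ divergence of the resulting law from the original one is at most
$\exp\{(s^2/p')(e^{2n\rho^2}-1)\}-1$.
\end{lem}

\begin{proof}
Expanding $\int\phi_\theta\phi_{\theta'}/\phi_0=e^{2n\theta\theta'}$ proves (a).
For (b), the same identity gives $1+\chi^2=\E(1+x)^H$. Here
$x=\cosh(2n\rho^2)-1$ and $H$ is the size of the intersection of two independent
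uniform $s$-subsets. Since $\E\binom Hi\le\binom si(s/p')^i$, we obtain
$\E(1+x)^H\le\exp(xs^2/p')$.
\end{proof}

\section*{Appendix B: Proof of the main results}

\subsection*{Proof of Proposition~\ref{prop:logit}}

(a) Since $\beta$ is supported on $S$, the pair $(\beta_0,\beta_S)$ solves the
score equation for the regression of $z$ on $W_S$ alone. By Bayes' formula that
regression is correctly specified, with slope $\Gamma_S^{-1}\mu_S$. Uniqueness
gives $\mu_S=\Gamma_S\beta_S$, and so $\|\mu_S\|_2\ge\sqrt k\,\rho/M$.

(b) The log-odds of $z=1$ given $W_S$ equal $\mu_S^\top W_S$. Thus $(0,\mu)$
solves the components of \eqref{eq:score} corresponding to the intercept and to
$S$. It solves the others because $\E(W_j\mid z,W_S)=0$ for $j\notin S$. \qed

\subsection*{Proof of Theorem~\ref{theo:size}}

Put $w^2=\sigma_0/m$ and condition on the screening data. On $\mathcal G$, the
covariance $\Gamma=\Sigma_{J_0J_0}/m$ of a block average satisfies
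$\|\Gamma\|_d\le w^2$. If $\mu=0$, Lemma~\ref{lem:prod}(b) gives
$\E Q_n^2\le w^{2d}$, so the conditional rejection probability is at most
$\eta$. By Lemma~\ref{lem:screen}, the size is at most $2\eta\le\alpha$. \qed

\subsection*{Proof of Theorem~\ref{theo:power}}

By Proposition~\ref{prop:logit}(a) it suffices to treat $\mathcal M(k,\rho)$.
Condition (A.3) and Jensen's inequality give $\sum_{j\in S}\mu_j^d\ge k\rho^d$.
By (A.2) and Lemma~\ref{lem:screen},
\[
\E\Big[\I_{\mathcal G}\sum_{j\in S\setminus J_0}\mu_j^d\Big]
\le\eta\sum_{j\in S}\mu_j^d .
\]
Hence, with probability at least $1-3\eta$, the event $\mathcal G$ occurs and
$\|\mu_{J_0}\|_d^d\ge k\rho^d/2$. The latter implies
$\|\mu_{J_0}\|_d^2\ge k^{2/d}\rho^2/2$. Condition on such screening data.

Since $m\ge n/(4d)$, Lemma~\ref{lem:tail} gives
\[
dk^{-2/d}w^2\le\frac{4d^2\sigma_0}{nk^{2/d}}
=256Md\,u_d^2+4C_2d^3\frac{B^2}{b(n/d)^2}\,v_d^2
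\le Cd^4\max(u_d,v_d)^2 .
\]
If the constant in the theorem is large enough, it follows that
$w^2\le\eta\|\mu_{J_0}\|_d^2/(8d)$. By Lemma~\ref{lem:prod}(c), with conditional
probability at least $1-\eta$,
\[
Q_n>\tfrac12\|\mu_{J_0}\|_d^d\ge\tfrac12(8d/\eta)^{d/2}w^d\ge\eta^{-1/2}w^d .
\]
The power is therefore at least $1-4\eta\ge1-\delta$. \qed

\subsection*{Proof of Theorem~\ref{theo:lower}}

Put $\eta_0=(1-\alpha-\delta)/7$, $\rho=cr$ and $c_1=2C_0c$, where $c\le1/4$ is
sufficiently small. Steps 1--5 prove (a), and Step 6 proves (b).

\medskip\noindent\emph{Step 1: the number of moments to match.}
The ratio
\[
v_d/u_d=\sqrt{d/n}\;b(n/d)\,p^{1/(2d)}
\]
is nonincreasing for $d\le\log p$, and is at most $2C_0$ for
$\log p\le d\le n/2$. Also, $u_d$ is nondecreasing for all $d\ge\log p$. The
largest even integer $d_1\le n/2$ satisfies $d_1\ge n/4\ge\log p$.

In this proof, let $D$ be the largest even $d\in[2,\log p]$ with $v_d\ge u_d$,
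and let $D=0$ if there is none. The preceding facts imply
\begin{align}
\rho&\le cv_d &&\text{for even }d\text{ with }2\le d\le D,\label{eq:low}\\
\rho&\le c_1u_d &&\text{for all even }d>D.\label{eq:high}
\end{align}
For $d>n/2$ we have used $\rho\le c_1u_{d_1}\le c_1u_d$. Since
$b(x)\le C_0\sqrt x$, the two bounds also give
\begin{equation}\label{eq:all}
(k/p)\,\rho^d\le(c_1^2d/n)^{d/2}\qquad\text{for all even }d\ge2 .
\end{equation}
Taking $d=d_1$ shows that $\rho\le ec_1\le1$.

\medskip\noindent\emph{Step 2: the laws of the apparent means.}
Write $a_d=(d/n)b(n/d)$. If $D=0$, set $t=2$, $a=0$ and $\omega=\delta_0$.
Otherwise let $t$ be the smallest even $d\in[2,D]$ with $\rho\le a_d$, or $t=D$
if there is none. Then put $a=\min(a_t,\rho)$ and take $\omega$ from
Lemma~\ref{lem:cheb}. We claim that
\begin{equation}\label{eq:mass}
(k/p)\|\omega\|\le c^{t/2}.
\end{equation}
If $D\ge2$ and $\rho>a_t$, then $t=D$, and by \eqref{eq:low} the left side is at
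most $(2c)^D\le c^{D/2}$. In all other cases $\|\omega\|=1$. For $t=2$ the claim
is then the assumption $k\le cp$. For $t\ge4$, minimality of $t$ and
\eqref{eq:low} give $a_{t-2}<\rho\le ca_{t-2}(p/k)^{1/(t-2)}$, whence
$k/p\le c^{t-2}\le c^{t/2}$. This proves \eqref{eq:mass}.

The $j$th moment of $\bar\delta_\rho-\omega$ vanishes if $j$ is odd or $j\le D$.
For even $j>D$, the inequality $a\le\rho$ gives
\begin{equation}\label{eq:mom}
\Big|\int\theta^j\,d(\bar\delta_\rho-\omega)\Big|
\le(1+2^D)\rho^j\le(2\rho)^j .
\end{equation}

Split the variables into a first block of size $p_1=\lceil p/2\rceil$ and a
second block of size $p_2=\lfloor p/2\rfloor\ge p/3$. The second block serves
only to make the number of active variables exactly $k$. Set
\[
\epsilon=\frac{(k-\sqrt{k/\eta_0})_+}{p_1}\le\frac{2k}p,\qquad
L=\lceil\eta_0^{-2}e^{2t}\rceil,\qquad \tau=\frac t{2n}\le\frac14 .
\]
The signed measure $\omega-\delta_0$ has total mass zero. Its positive and
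negative parts each have mass at most $(\|\omega\|+1)/2\le\|\omega\|$. By
\eqref{eq:mass},
\[
2L\epsilon\|\omega\|\le8\eta_0^{-2}(e^4c)^{t/2}\le1
\]
for small $c$. Adding equal atoms at zero to the two parts of
$2L\epsilon(\omega-\delta_0)$, we obtain probability measures $\pi_+$ and
$\pi_-$ on $[-a,a]$ with
\begin{equation}\label{eq:pi}
\pi_+-\pi_-=2L\epsilon(\omega-\delta_0).
\end{equation}

\medskip\noindent\emph{Step 3: the priors.}
We define a null prior ($\iota=0$) and an alternative prior ($\iota=1$). Give
the groups $g=1,\dots,L$ independent fair types $s_g\in\{+,-\}$. Given the
types, each variable $j$ in the first block independently
\begin{itemize}
\item joins group $g$ with probability $1/(2L)$, for each $g$, and then draws
$\theta_j\sim\pi_{s_g}$;
\item is \emph{active} with probability $\iota\epsilon$;
\item is \emph{plain} with the remaining probability $1/2-\iota\epsilon$.
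\end{itemize}
Let $k_1$ be the number of active variables in the first block. In the second
block, $\iota(k-k_1)_+$ uniformly chosen variables are active and the others are
plain. Each active variable receives an independent fair sign $\varsigma_j$.

These choices determine a pair of populations. Let $Z\sim N(0,I_p)$ and
$\xi_1,\dots,\xi_L\sim\mathrm{Bernoulli}(\tau)$ be independent, and put
\[
V_j=\begin{cases}
Z_j+\theta_j(1-\xi_g/\tau)&\text{if $j$ is in group }g,\\
Z_j+\varsigma_j\rho&\text{if $j$ is active},\\
Z_j&\text{if $j$ is plain}.
\end{cases}
\]
Take $F_2$ to be the law of $V$ and $F_1$ the law of $-V$. The variables $Z$ and
$\xi$ are drawn afresh for each observation.

We have $\Sigma_1=\Sigma_2\succeq I$, and every inactive variable has mean zero.
Moreover $|\theta_j|\le\rho\le1$ and $|\theta_j|/\tau\le2b(n/t)$, while
$\E\psi(b(n/t)\xi_g)=\tau n/t\le1$. Hence (A.1) holds if $M_0$ is large enough
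in terms of $\psi$. The null prior is thus supported on $\mathcal H_0$. Under
the alternative prior, exactly $k$ variables are active whenever $k_1\le k$.
Proposition~\ref{prop:logit}(b) then gives $\beta=\mu$, with nonzero entries
$\pm2\rho$. Each active row of $\Sigma$ has the single nonzero entry $2$. The
pair therefore belongs to both $\mathcal L(k,\rho)$ and $\mathcal M(k,\rho)$,
and it meets the restrictions in part (a).

The data are equivalent to the $2n\times p$ matrix with rows $-X_i$ and $Y_i$,
which are iid copies of $V$. Let $P_\iota$ be its law averaged over prior
$\iota$. We will use the inequality $\TV\le\frac12\sqrt{\chi^2}$.

\medskip\noindent\emph{Step 4: the first block.}
Call a group \emph{silent} if its shock $\xi_g$ is zero in all $2n$ rows. The
number $G$ of silent groups is binomial with $L$ trials and success probability
$(1-\tau)^{2n}\ge e^{-2t}$. Consequently
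\begin{equation}\label{eq:silent}
\E(G+1)^{-1/2}\le\{\E(G+1)^{-1}\}^{1/2}\le(Le^{-2t})^{-1/2}\le\eta_0 .
\end{equation}
Condition on all the shocks and on the types of the groups that are not silent.
These have the same law under both priors. The number $R$ of silent groups of
type $+$ is then $\mathrm{Bin}(G,1/2)$. Given $R$ as well, the columns of the
first block are iid with density
\[
h_R^\iota=\frac12\phi_0
+\iota\epsilon\int\phi_\theta\,d(\bar\delta_\rho-\delta_0)
+\frac1{2L}\int\phi_\theta\,d\{R\pi_++(G-R)\pi_-\}+h_* .
\]
Here $h_*\ge0$ is the contribution of the other groups, and it depends on
neither $R$ nor $\iota$. By \eqref{eq:pi}, changing the type of a single silent
group cancels the low moments of the signal: for $R<G$,
\[
h_R^1-h_{R+1}^0=\epsilon\int\phi_\theta\,d(\bar\delta_\rho-\omega).
\]
Since $h_{R+1}^0\ge\phi_0/2$, Lemma~\ref{lem:chi}(a) and \eqref{eq:mom} give
\[
p_1\,\chi^2(h_R^1\,\|\,h_{R+1}^0)
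\le\frac{8k^2}{p}\sum_{j>D,\ j\text{ even}}\frac{(8n\rho^2)^j}{j!}
\le8\sum_{j\ge2}(8ec_1^2)^j\le\eta_0^2 .
\]
The middle inequality uses $j!\ge(j/e)^j$ and \eqref{eq:high} in the form
$(k^2/p)\rho^{2j}\le(c_1^2j/n)^j$. The $p_1$-fold products of these two
densities are thus within total variation
$\frac12(e^{\eta_0^2}-1)^{1/2}\le\eta_0$.

By unimodality, the total variation between the laws of $R$ and $R+1$ is
$\max_s\Pp(R=s)\le(G+1)^{-1/2}$. We can therefore couple the two counts so that
the null count exceeds the alternative count by exactly one, except with this
probability. Together with \eqref{eq:silent}, this shows that the laws of the
first block under $P_0$ and $P_1$ are within total variation $2\eta_0$.

\medskip\noindent\emph{Step 5: the second block.}
Under $P_0$ the second block is standard Gaussian and independent of the first.
Under $P_1$ it depends on the first only through $k_1$. Since
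$k_1\sim\mathrm{Bin}(p_1,\epsilon)$ has variance at most $k$, Chebyshev's
inequality gives
\begin{equation}\label{eq:count}
\Pp\big(0\le k-k_1\le2\sqrt{k/\eta_0}\big)\ge1-\eta_0 .
\end{equation}
If $\epsilon=0$, this event is certain. On it, \eqref{eq:all} yields
\[
\frac{(k-k_1)^2}{p_2}\big(e^{2n\rho^2}-1\big)
\le\frac{12}{\eta_0}\sum_{j\ge1}\frac kp\,\frac{(2n\rho^2)^j}{j!}
\le\frac{12}{\eta_0}\sum_{j\ge1}(4ec_1^2)^j\le\eta_0^2 .
\]
By Lemma~\ref{lem:chi}(b) and \eqref{eq:count}, replacing the second block by
independent standard Gaussian noise changes $P_1$ by at most $2\eta_0$. With
Step 4, we conclude that $\TV(P_0,P_1)\le4\eta_0$.

Conditioning the alternative prior on $k_1\le k$ costs at most another
$\eta_0$. Every test of size at most $\alpha$ then has average power at most
$\alpha+5\eta_0<1-\delta$. This proves (a).

\medskip\noindent\emph{Step 6: normal marginals.}
Let $x_0=\{2\log(8np/\eta_0)\}^{1/2}$. Apart from the verification of (A.1), the
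argument above used only that $b$ is positive, nondecreasing and at most
$C_0\sqrt x$. Repeat it with the constant function $b\equiv1/(8x_0)$. The
resulting value of $r$ is at least a constant multiple of $r^\circ$, and now
$|\theta_j|\le\tau/(4x_0)$.

Let $\varphi$ be the standard normal density, and let $f_\theta$ be the density
of $N(\theta,1)$ conditioned on $[\theta-x_0,\theta+x_0]$. The discarded
probability $\zeta$ satisfies $\zeta\le\eta_0/(4np)\le\tau/4$. Therefore, for
$|\theta|\le\tau/(4x_0)$,
\[
\frac{f_\theta}{\varphi}\le\frac{\exp(|\theta|x_0+\theta^2/2)}{1-\zeta}
\le e^\tau\le\frac1{1-\tau}.
\]
It follows that $\tilde f_\theta=\{\varphi-(1-\tau)f_\theta\}/\tau$ is a
probability density.

Redefine the variables in the groups as follows. Given the shocks they are
independent, and a member $j$ of group $g$ has density $f_{\theta_j}$ if
$\xi_g=0$ and $\tilde f_{\theta_j}$ if $\xi_g=1$. Its marginal law is exactly
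$N(0,1)$, so (A.1) holds. Conditional independence shows that $\Sigma$ is
positive definite, and the other conclusions of Step 3 are unchanged.

For the purpose of bounding total variation, replace each draw from $f_\theta$
by a draw from $N(\theta,1)$. This changes each of $P_0$ and $P_1$ by at most
$2np\zeta\le\eta_0/2$. Steps 4 and 5 then apply as written, with a different
$h_*$. The average power is at most $\alpha+6\eta_0<1-\delta$, which proves
(b). \qed

\subsection*{Proof of Theorem~\ref{theo:rate}}

(a) The lower bound is Theorem~\ref{theo:lower}. Let $d'$ be the least even
integer that is at least $\log p$. Then $d'\le\min(n/2,3\log p)$. By the facts
in Step 1 above, $\max(u_{d'},v_{d'})\le2C_0u_{d'}\le2C_0u_d$ for $d\ge d'$.
Hence some even $d\le d'$ has $\max(u_d,v_d)\le2C_0r$. Apply
Theorems~\ref{theo:size} and \ref{theo:power} with this $d$.

(b) Put $\bar u_d=n^{-1/2}(\sqrt p/k)^{1/d}$ and
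$\bar v_d=n^{-1}b(n)(p/k)^{1/d}$. Then $u_d=\sqrt d\,\bar u_d$, and
$\bar v_d/C_0\le v_d\le d\,\bar v_d$ by Lemma~\ref{lem:tail}. The sequence
$\bar v_d$ is nonincreasing, and $\bar u_d$ is nondecreasing because
$k\ge\sqrt p$. Thus $v_d\ge\bar v_D/C_0$ for $d\le D$, and
$u_d\ge\bar u_{D+2}$ for $d\ge D+2$. It follows that $r\ge\bar r/C_0$.

Next, $\bar v_d\ge\bar u_d$ if and only if $p\ge N^d$. By
Theorem~\ref{theo:power}, $\Psi_D$ therefore succeeds at separation
$CD^3\bar v_D$ when $D\ge2$, and $\Psi_{D+2}$ succeeds at separation
$C(D+2)^3\bar u_{D+2}$. Run both at level $\alpha/2$ and reject if either does.
This test does not depend on $k$.

(c) For every even $d\in[2,n/2]$, the powers of $p$ cancel in the weighted
geometric mean
\[
\max(u_d,v_d)\ge u_d^{2-2\gamma}v_d^{2\gamma-1}
=(d/n)^\gamma\,b(n/d)^{2\gamma-1}\ge c\,(d/n)^\gamma .
\]
This is the required bound if $d\ge\log(p/k)/\log n$. For smaller $d$ we have
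$(p/k)^{1/d}\ge n$, so $v_d\ge2b(2)$, whereas the bracket in the statement is at
most one. Now apply Theorem~\ref{theo:lower}.

(d) Here $b(n)=n^{o(1)}$ and $N=n^{1-o(1)}$. The first assertion follows from
(b), since the expressions in \eqref{eq:exponent} for adjacent values of $D$
agree at even $A$. For the second, (c) gives the lower bound. For the upper
bound take the least even $d\ge\log p/\log n$. Then $d=n^{o(1)}$ and
$p^{1/d}=n^{1-o(1)}$, so both $u_d$ and $v_d$ equal $n^{-\gamma+o(1)}$, and
Theorem~\ref{theo:power} applies.

In both regimes $\log(np)=n^{o(1)}$, so $r^\circ\ge n^{-o(1)}r$.
Theorem~\ref{theo:lower}(b) thus gives the same lower bounds for the restricted
classes. The upper bounds hold for them by inclusion. \qed

\subsection*{Proof of Theorem~\ref{theo:multi}}

For the upper bounds, apply the two-sample test to every pair of populations at
level $\alpha/\binom K2$. For the lower bounds, use the priors of
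Theorem~\ref{theo:lower}(a) for $(F_1,F_2)$, and set $F_3=\dots=F_K=N(0,I_p)$
under both hypotheses. All $K$ means vanish under the null prior, and the
additional samples leave the total variation distance unchanged. \qed

\end{document}
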